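\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\err}{\mathrm{err}}

\title{\bf Minimax propensity score weighting for causal inference with unmeasured cluster-level confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustered observational data, an unmeasured cluster-level confounder may change the entire propensity score and outcome regression. We study estimation of the average treatment effect from $m$ clusters of size $n$ when these functions have smoothness $\alpha$ and $\beta$ in $d$ covariates, depend arbitrarily on the cluster, and the covariate distribution is common to all clusters. Yang (2016) stated that calibrated weighting gives valid inference without a treatment or outcome model, even with bounded cluster sizes. We show that this fails and give a sharp replacement. For $\beta\le\alpha+1$ and any polynomial growth of $m$ in $n$, we determine the minimax rate, up to constants except for one logarithmic factor at exceptional ratios $\beta/\alpha$. Already for $\alpha=\beta$ the rate has infinitely many phase transitions. It is attained by outcome-free weights that allow unequal sampling probabilities and, if $\alpha+\beta>d/4$, an unknown covariate density with no smoothness. We also find the cluster size needed for root-$m$ inference. For $\alpha=\beta$, the estimator is asymptotically normal when $m=o(n^{8\alpha/d})$, and this exponent cannot be increased for any estimator. The results extend to multiple treatments.
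\end{abstract}

\noindent{\it Keywords:} Cluster Sampling; Covariate Balance; Minimax Rate; Unmeasured Confounder.

\section{Introduction}

Weighting by the inverse propensity score removes the confounding due to the variables that enter the score (Rosenbaum and Rubin, 1983). When units are grouped in schools, hospitals or sampling clusters, some confounders are shared within a group and are not recorded. Comparisons within clusters hold them fixed. However, each cluster supplies little data, and the bias of a within-cluster estimator does not shrink when more clusters are averaged.

Yang (2016) proposed calibrating the weights to the covariate totals and to the size of every cluster. Theorems 1 and 2 of that paper state that the resulting estimator is unbiased and asymptotically normal under ignorability, overlap, and independence between the covariates and the cluster confounder. No treatment or outcome model is assumed, and the clusters may remain small. Proposition \ref{prop:fail} below shows that these statements do not hold in that generality. This leaves the question of how large the clusters must be for such model-free inference, and what accuracy is possible when they are smaller.

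Most later work restricts the role of the confounder. Yang (2018) works with generalized linear mixed effects models. He (2018) and Arkhangelsky and Imbens (2024) condition on sufficient or balancing statistics for the cluster; see also Ben-Michael et al.\ (2026). Beyhum et al.\ (2026) obtain a bias exponentially small in the cluster size when the likelihood is known given a finite-dimensional cluster effect. Without such restrictions, Chernozhukov et al.\ (2013) give bounds for short panels with discrete regressors, and Weinstein and Blei (2026) study identification from the within-cluster distributions.

The closest rate results concern a single sample. Robins et al.\ (2008, 2009, 2017) showed that, with a sufficiently regular covariate distribution, the minimax error from $n$ units is $n^{-1/2}+n^{-2(\alpha+\beta)/\{2(\alpha+\beta)+d\}}$. Applied to each cluster, this bound guarantees an error of order $m^{-1/2}$ at best for $m=O(n)$. The usual product bound for the bias of a doubly robust estimator, $n^{-\alpha/(2\alpha+d)-\beta/(2\beta+d)}$, never reaches $m=n^2$.

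In this article we determine the minimax rate jointly in $m$ and $n$. For example, with one covariate and $\alpha=\beta=2$, the product bound justifies inference for $m=o(n^{8/5})$. Our estimator is valid for $m=o(n^{16})$, and the exponent $16$ is optimal. As $m$ grows further, the rate is governed by interactions among two, three, four, and eventually arbitrarily many nearby units of one cluster. A second family of rates appears when the outcome regression is smoother than the propensity score. To our knowledge these rates are new. The single-sample rate involves only pairs of units.

Several of our tools are borrowed. Expansion around a pilot estimate, followed by truncation of products across resolutions, comes from Kerkyacharian and Picard (1996) and Robins et al.\ (2008, 2017). Separate folds for separate factors were used by Newey and Robins (2018), and empirical Gram matrices by Liu et al.\ (2017). The lower bound combines local perturbations (Birg\'e and Massart, 1995; Robins et al., 2009) with moment matching (Lepski et al., 1999), which Zeng et al.\ (2024) applied to treatment effects with discrete confounders. The new ingredients are a cross-product expansion that retains the extra smoothness of the outcome regression, its truncation according to both $m$ and $n$, and a matching construction on two scales.

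Section 2 describes the model and Section 3 constructs the weights. Section 4 gives the minimax rate and the limit distribution. Section 5 treats multiple treatments, and Section 6 discusses what remains open. Proofs are in the Appendix.

\section{Basic Setup}

The sample has $m$ clusters. Their unobserved types $U_1,\dots,U_m$ are independent and identically distributed (iid) on an arbitrary space. A unit has covariates $X\in[0,1]^d$, a treatment $A\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and an observed outcome $Y=Y(A)$. Let $E_u$ denote expectation over the population of units in a cluster of type $u$. Define
\[
e(x,u)=E_u(A\mid X=x),\quad \mu_z(x,u)=E_u\{Y(z)\mid X=x\},\quad \tau(u)=E_u\{Y(1)-Y(0)\}.
\]

We use a superpopulation form of two-stage sampling. Cluster $i$ has an observed design weight $w_i$ and sample size $n_i\ge n$, both functions of $U_i$. Given the types, the records $(X_{ij},A_{ij},Y_{ij},w_{ij})$, $j\le n_i$, are independent, with a law depending only on $U_i$. The known second-stage weights $w_{ij}$ correct for selection, in the sense that
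\begin{equation}\label{eq:design}
E\{w_{ij}\varphi(X_{ij},A_{ij},Y_{ij})\mid U_i=u\}=E_u\{\varphi(X,A,Y)\}
\end{equation}
for all integrable $\varphi$. Selection may therefore depend on the confounder and on the outcome. All design weights lie in $[1/\Lambda,\Lambda]$ for a known constant $\Lambda\ge4$. The average treatment effect is
\[
\tau=E\{w_1\tau(U_1)\}/E(w_1).
\]
Equal-probability sampling corresponds to $w_i=w_{ij}=1$.

\begin{assumption}[Ignorability]\label{as:ign}
In the population of every type $u$, $Y(z)\perp A\mid X$ for $z=0,1$.
\end{assumption}

\begin{assumption}[Overlap]
For all $x$ and $u$, $1/\Lambda\le e(x,u)\le1-1/\Lambda$.
\end{assumption}

\begin{assumption}[Independence]\label{as:ind}
The population density $f$ of $X$ is the same for all $u$, and $1/\Lambda\le f\le\Lambda$.
\end{assumption}

Apart from the support and bounds of $f$, these are the three identifying assumptions of Yang (2016). We add smoothness in the measured covariates. Write $\|\varphi\|_\alpha\le\Lambda$ if the partial derivatives of $\varphi$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $\Lambda$, and those of the highest order are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $\Lambda$.

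\begin{assumption}[Smoothness]\label{as:sm}
For given $\alpha,\beta>0$ and all $u$ and $z$, $\|e(\cdot,u)\|_\alpha\le\Lambda$, $\|\mu_z(\cdot,u)\|_\beta\le\Lambda$ and $E_u\{Y(z)^2\mid X\}\le\Lambda$.
\end{assumption}

Let $\mathcal P_n$ be the class of all such models. Nothing is assumed about how $e$ and $\mu_z$ vary with $u$. The next result shows that both growing clusters and a new estimator are needed.

\begin{proposition}\label{prop:fail}
Let all design weights be one and $n_i=n$.
\begin{enumerate}
\item[(a)] For every $n$, two models in $\mathcal P_n$ give the same law of the data and different values of $\tau$.
\item[(b)] There is a model satisfying Assumptions \ref{as:ign}--\ref{as:sm}, with $d=1$ and $\tau=0$, in which the calibrated estimator of Yang (2016) with uniform initial weights converges in probability to $1/6$ as $m\to\infty$ and $n/\log m\to\infty$.
\end{enumerate}
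\end{proposition}

Part (a) is an instance of the known failure of point identification in short panels (Chernozhukov et al., 2013). The proof of Theorem 1 in Yang (2016) divides by a quantity, written there as $\int q_a(x,U_i)f(x)\,dx$, which the cluster constraints force to be zero under equal design weights.

From now on $m$ is sufficiently large and
\begin{equation}\label{eq:growth}
m\le n^\gamma\quad\text{for a fixed but arbitrary }\gamma\ge1.
\end{equation}
Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,\Lambda,\gamma$. We write $a=\alpha/d$ and $b=\beta/d$, and use $\vee$ and $\wedge$ for maximum and minimum.

\section{Methodology}

We estimate $\psi(U_i)=\int\mu_1(x,U_i)f(x)\,dx$ in each cluster; the control mean is handled symmetrically. Since $m$ estimates will be averaged, each may have a large variance provided that its bias is very small. Fix a cluster and abbreviate $e=e(\cdot,U_i)$ and $\mu=\mu_1(\cdot,U_i)$. For a pilot propensity score $e^0$, put
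\[
h=e/e^0,\qquad g=\mu h.
\]
Then $h$ and $g$ are the regression functions of $A/e^0(X)$ and $AY/e^0(X)$. We approximate $\mu=g/h$ by a polynomial in linear transforms of $g$ and $h$, whose terms can be estimated from independent folds.

Let $k_0$ be the smallest power of $2^d$ that is at least $n$, and let $k_s=2^{sd}k_0$. Level $s$ is the partition of $[0,1]^d$ into $k_s$ equal cubes. Let $P_s$ be the $L^2(f)$ projection onto piecewise polynomials of degree at most $q=\lceil\alpha\rceil+\lceil\beta\rceil$ at level $s$. Set $D_0=P_0$, $D_s=P_s-P_{s-1}$, and
\[
H_s=P_sh,\qquad G_s=P_sg,\qquad v_s=D_s(1-h).
\]
Telescoping the ratios $G_s/H_s$ gives
\begin{equation}\label{eq:tele}
\mu=\frac{G_0}{H_0}+\sum_{s\ge1}\frac{B_s}{H_sH_{s-1}},\qquad B_s=G_sH_{s-1}-G_{s-1}H_s.
\end{equation}
For a fixed integer $R$, replace each $1/H_s$ by $\sum_{r=0}^R(1-H_s)^r$, and call the result $\tilde\mu$.

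Since $1-H_s=v_0+\dots+v_s$, we can expand $\tilde\mu$ in monomials. Let $\nu=(\nu',\nu'')$ range over pairs of possibly empty strings of nonnegative integers, each of length at most $R$. Let $v_\nu$ be the product of $v_s$ over all entries $s$ of $\nu$. Let $J(\nu)$ be the least $J\ge0$ such that the entries of $\nu'$ are at most $J+1$ and those of $\nu''$ are at most $J$. The monomial indexed by $\nu$ multiplies $B_s$ exactly when $s>J(\nu)$. Moreover, $B_s=\sum_{l<s}(D_sg\,D_lh-D_lg\,D_sh)$, so that $\sum_{s>J}B_s=\sum_{l\ge0}C_{J,l}$, where
\begin{equation}\label{eq:C}
C_{J,l}=\{(I-P_{J\vee l})g\}\,D_lh-\{(I-P_{J\vee l})h\}\,D_lg.
\end{equation}
Therefore
\begin{equation}\label{eq:exp}
\tilde\mu=G_0\sum_{r=0}^Rv_0^r+\sum_\nu v_\nu\sum_{l\ge0}C_{J(\nu),l}.
\end{equation}
Lemma \ref{lem:exp} justifies these rearrangements. We always keep or drop the two products in (\ref{eq:C}) together. Their cancellation lets us use the smoothness of $\mu$ even when $g$ is as rough as $e$.

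\subsection{Computation}

If $n>\lceil m^{2+1/a}\rceil$, replace $n$ by this number throughout the construction. Use $n$ units from each cluster and put $N=mn$. Let $c_0=\min\{(\alpha\wedge1)/(2d),1/4\}$ and $R=\lceil(\gamma+1)/c_0\rceil$. If $f$ is known, set $\vartheta=2$. Otherwise we require $a+b>1/4$ and fix $\vartheta$ with
\[
\max\left\{\frac{2}{4(a+b)+1},\ \frac{2a+1}{3a+1}\right\}<\vartheta<1.
\]
Let $s_*$ be the first level with $k_*:=k_{s_*}\ge N^\vartheta$. Since $n=o(N^\vartheta)$, we have $k_*\asymp N^\vartheta$. Let $P_*$ be the $L^2(f)$ projection onto piecewise polynomials of degree at most $q_*=(2R+1)q$ at level $s_*$. In each cluster form $2R+4$ disjoint folds of size $n'=\lfloor n/(2R+4)\rfloor$: a pilot fold, an auxiliary fold, and folds $1,\dots,2R+2$.

\begin{description}
\item[Step 0.] Divide $[0,1]^d$ into equal cubes, their number being the smallest power of $2^d$ that is at least $n^{1/2}$. On each cube, let $e_i^0$ be the design-weighted proportion treated in the pilot fold of cluster $i$, clipped to $[1/\Lambda,1]$. On an empty cube set $e_i^0=1$.

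\item[Step 1.] Pool the auxiliary folds of all clusters. From their covariates and design weights compute the estimate $\hat f$ and the $2R+2$ independent sets of estimated projection kernels defined in Lemma \ref{lem:aux}. If $f$ is known, use $f$ and the exact kernels.

\item[Step 2.] For each $\nu$, let $p$ be the number of its nonzero entries. Let $\Pi$ and $K$ be the product and the maximum of $k_s$ over these entries, with $\Pi=1$ and $K=k_0$ if $p=0$. Define $\err_\nu(-1)=\Pi^{-a}K^{-b}$ and, for $L\ge0$,
\begin{equation}\label{eq:err}
\err_\nu(L)=\Pi^{-a}k_L^{-(a\vee b)}(K\vee k_L)^{-(a\wedge b)}+\left(\frac{\Pi k_L}{mn^{p+2}}\right)^{1/2}.
\end{equation}
If $K\le k_*$, let $L(\nu)$ minimize $\err_\nu$ over $\{-1,0,\dots,s_*\}$. Otherwise let $L(\nu)=-1$.

\item[Step 3.] In (\ref{eq:exp}), restrict the inner sum to $l\le L(\nu)$ and replace $I$ by $P_*$. The result is a finite signed sum of products of at most $2R+2$ factors $T\varphi$. Here $T$ is some $D_s$ or $P_*-P_s$, and $\varphi$ is $g$, $h$ or $1-h$. In each product list the factor containing $P_*$ first, if there is one. Replace the $t$th factor by
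\begin{equation}\label{eq:factor}
\hat F_t(x)=\frac1{n'}\sum_{j\in\text{fold }t}w_{ij}\hat T^{(t)}(x,X_{ij})Z_{ij},
\end{equation}
where $\hat T^{(t)}$ is formed from the $t$th set of kernels, and $Z$ is $AY/e_i^0(X)$, $A/e_i^0(X)$ or $1-A/e_i^0(X)$, respectively. Integrate the sum against $\hat f(x)\,dx$ to obtain $\hat\psi_i$.
\end{description}
Repeat these steps with $1-A$ in place of $A$, and let $\hat\tau_i$ be the difference of the two estimates. The proposed estimator is
\[
\hat\tau=\sum_{i=1}^mw_i\hat\tau_i\Big/\sum_{i=1}^mw_i.
\]

\begin{remark}
Every product has exactly one factor containing outcomes. Hence $\hat\psi_i=\sum_jW_{ij}A_{ij}Y_{ij}$, with weights $W_{ij}$ that depend only on covariates, treatments and design weights. They may be negative. The constraints of Yang (2016) balance functions of the form $c^Tx+\varphi(u)$ exactly. Our weights approximately balance each function $\varphi(x,u)$ that is $\beta$-smooth in $x$, including interactions with the confounder. This follows from the bound (\ref{eq:key}) applied to the outcome $\varphi(X,U)$.
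\end{remark}

\section{Main results}

Let $\theta=\max(0,1-\alpha/\beta)$. For integers $p\ge1$ define
\begin{equation}\label{eq:rates}
\rho_p=(mn^{p+1})^{-\frac{p\alpha+\beta}{2(p\alpha+\beta)+pd}},\qquad
\rho_p'=(mn^{p+2})^{-\frac{p\alpha+\beta}{2(p\alpha+\beta)+(p+\theta)d}},\qquad
\rho=\max_{p\ge1}(\rho_p\vee\rho_p').
\end{equation}
The maximum exists because
\begin{equation}\label{eq:crude}
\rho_p\vee\rho_p'\le(mn^{p+1})^{-a/(2a+1)}.
\end{equation}
Let $\ell_m=\log m$ if $\beta/\alpha\in\{2,3/2,4/3,\dots\}$, and $\ell_m=1$ otherwise.

\begin{theorem}\label{thm:rate}
Suppose that (\ref{eq:growth}) holds.
\begin{enumerate}
\item[(a)] For all $\alpha,\beta>0$, every estimator $\tilde\tau$ satisfies
\[
\sup_{\mathcal P_n}\{E(\tilde\tau-\tau)^2\}^{1/2}\gtrsim m^{-1/2}+\rho.
\]
This holds even if $f$ is known to be uniform, the design weights are one, and the outcomes are binary.
\item[(b)] Suppose that $\beta\le\alpha+1$, and that either $\alpha+\beta>d/4$ or $f$ is known. Then
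\[
\sup_{\mathcal P_n}\{E(\hat\tau-\tau)^2\}^{1/2}\lesssim m^{-1/2}+\ell_m\rho.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $\beta\le\alpha$, then $\ell_m=1$ and $\rho_p'\le\rho_p$. For $\alpha=\beta$, comparing exponents shows that $\rho_{p+1}\ge\rho_p$ exactly when $m\ge n^{t_p}$, where
\[
t_p=2(p+1)(p+2)\alpha/d+p^2+p-1\qquad(p\ge1).
\]
Put $t_0=8\alpha/d$. The minimax rate is then $m^{-1/2}$ for $m\le n^{t_0}$, and $\rho_p$ for $n^{t_{p-1}}\le m\le n^{t_p}$. Thus every $\rho_p$ is the rate on a nonempty range. As $\log m/\log n$ increases, the exponent of $1/m$ tends to $\alpha/(2\alpha+d)$, the exponent of nonparametric regression. Setting $m=1$ in $\rho_1$ gives the nonparametric term in the rate of Robins et al.\ (2009, 2017).
\end{remark}

We turn to inference. Define
\[
\kappa=\min_{p\ge1}\ \frac{2(p\alpha+\beta)}d\min\left(\frac{p+1}p,\ \frac{p+2}{p+\theta}\right).
\]
An oracle who knew the true effect in every sampled cluster could use $\bar\tau=\sum_iw_i\tau(U_i)/\sum_iw_i$. Its asymptotic variance and our variance estimator are
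\[
V=\frac{E[w_1^2\{\tau(U_1)-\tau\}^2]}{\{E(w_1)\}^2},\qquad
\hat V=\frac{m\sum_iw_i^2(\hat\tau_i-\hat\tau)^2}{(\sum_iw_i)^2}.
\]

\begin{theorem}\label{thm:clt}
Under the conditions of Theorem \ref{thm:rate}(b), there is a constant $C$ such that the following hold as $m\to\infty$.
\begin{enumerate}
\item[(a)] If $m\ell_m^C=o(n^\kappa)$, then $\sup_{\mathcal P_n}mE(\hat\tau-\bar\tau)^2\to0$. Along any sequence of models with $V$ bounded away from zero, $\hat V/V\to1$ in probability and
\[
(m/\hat V)^{1/2}(\hat\tau-\tau)\to\mathcal N(0,1)\quad\text{in distribution}.
\]
\item[(b)] If $m/n^\kappa\to\infty$, no estimator has error $O_p(m^{-1/2})$ uniformly over $\mathcal P_n$.
\end{enumerate}
If $\beta\le2\alpha$, then $\kappa=4(\alpha+\beta)/d$.
\end{theorem}

\begin{remark}
The second family of rates can determine the threshold. For $d=1$, $\alpha=1/4$ and $\beta=1$, we have $\kappa=30/7$, which comes from $\rho_1'$. The family $\rho_p$ alone would give $9/2$, and $\rho_1$ alone would give $5$.
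\end{remark}

\section{Extension to multiple treatments}

Let $A$ take values in $\{1,\dots,\bar z\}$, with $\Lambda\ge2\bar z$. Suppose that each generalized propensity score (Imbens, 2000) is at least $1/\Lambda$ and satisfies the condition on $e$ in Assumption \ref{as:sm}. Impose the remaining assumptions for every treatment level. To estimate the average effect $\tau(z,z')$ of level $z$ against a different level $z'$, apply Steps 0--3 to the indicators $1(A=z)$ and $1(A=z')$ and take the difference.

\begin{theorem}\label{thm:multi}
Theorems \ref{thm:rate} and \ref{thm:clt} hold for $\tau(z,z')$, with the same $\rho$ and $\kappa$.
\end{theorem}

\section{Discussion}

When the cluster confounder acts without restriction, root-$m$ inference requires clusters of size at least of order $m^{1/\kappa}$. For smooth functions this is a small power of $m$. At larger sizes, as specified in Theorem \ref{thm:clt}, one can do as well to first order as if the effect in each sampled cluster were known.

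Three cases are not fully settled. For $\beta>\alpha+1$ the lower bound still holds, but our upper bound applies only with $\beta$ replaced by $\alpha+1$. For $\alpha+\beta\le d/4$ we need $f$ to be known. At the ratios $\beta/\alpha=1+1/p$ the bounds differ by at most a factor $\log m$. We also have not treated sampling without replacement from a fixed finite population. Finally, the estimator uses the smoothness indices and many folds, and we have not studied its finite-sample performance.

\appendix
\section*{Appendix A. Proofs of Theorem \ref{thm:rate}(a) and Proposition \ref{prop:fail}}

We use Le Cam's two-point bound. If two laws of the data have squared Hellinger distance $\int(\sqrt{p_+}-\sqrt{p_-})^2\le1/4$, then under one of them any estimator errs by at least $|\tau_+-\tau_-|/2$ with probability at least $1/4$. Squared Hellinger distance is subadditive over products.

Take $f=1$, $n_i=n$ and unit design weights. Given $(X,U)$, let $A,Y(0),Y(1)$ be independent, with outcomes in $\{-1,1\}$ and $\mu_0=0$. The two models are indexed by $\sigma=\pm1$, and $\epsilon\le1/4$ is a small constant.

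\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
The bound $m^{-1/2}$ follows by taking $e=1/2$, $\mu_1=U/2$, and $U$ a random sign with mean $\sigma\epsilon m^{-1/2}$. By (\ref{eq:growth}) and (\ref{eq:crude}), $\rho_p\vee\rho_p'\le m^{-1/2}$ for all $p$ above a constant. It therefore suffices to prove the bounds $\rho_p$ and $\rho_p'$ for fixed $p$.

\emph{Construction.} Fix an integer $r\ge1$ and powers $k',k$ of $2^d$ with $n\vee k^\theta\le k'\le k$. Partition $[0,1]^d$ into $k'$ coarse cubes $Q'$ and into $k$ fine cubes $Q$. Let $\phi:\mathbb R^d\to[0,1]$ be infinitely differentiable, positive on $(0,1)^d$ and zero elsewhere. Let $\phi_Q$ be its rescaled copy on $Q$. Let $\mathcal L_r$ be the Legendre polynomial of degree $r$. On $[-1,1]$ it is bounded by one and orthogonal to all polynomials of lower degree.

The type $U$ consists of independent fair signs $\eta_{Q'}$ and variables $\xi_Q\in[-1,1]$. Given the signs, the $\xi_Q$ are independent, with density $\{1+\sigma\eta_{Q'}\mathcal L_r(\xi)\}/2$ for $Q\subset Q'$. For $x\in Q\subset Q'$, put
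\[
e(x,U)=\frac{1+\delta_e\xi_Q\phi_Q(x)}2,\qquad
\mu_1(x,U)=\frac{\delta_\mu\eta_{Q'}\phi_{Q'}(x)}{1+\delta_e\xi_Q\phi_Q(x)},
\]
where $\delta_e=\epsilon k^{-a}$ and $\delta_\mu=\epsilon k'^{-b}$. Let $\delta=\delta_\mu\delta_e^r$.

By scaling, $\|e-1/2\|_\alpha\lesssim\epsilon$, and the numerator of $\mu_1$ has $\beta$-norm $O(\epsilon)$. The difference between $\mu_1$ and its numerator is smooth, and its derivatives of order $t\le\lceil\beta\rceil$ are $O(\delta_\mu\delta_ek^{t/d})$. Its $\beta$-norm is therefore $O(\epsilon^2k'^{-b}k^{b-a})=O(\epsilon^2)$, because $k'\ge k^\theta$. Both models lie in $\mathcal P_n$ for small $\epsilon$.

\emph{Separation.} Rodrigues' formula and integration by parts give, for $0\le y\le1/4$,
\begin{equation}\label{eq:rod}
\frac12\int_{-1}^1\frac{\mathcal L_r(\xi)}{1+y\xi}\,d\xi=\frac{(-y)^r}{2^{r+1}}\int_{-1}^1\frac{(1-\xi^2)^r}{(1+y\xi)^{r+1}}\,d\xi.
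\end{equation}
The mean of $\mu_1(x,U)$ is $\sigma\delta_\mu\phi_{Q'}(x)$ times (\ref{eq:rod}) at $y=\delta_e\phi_Q(x)$. Each of $\sum\phi_Q$ and $\sum\phi_{Q'}$ exceeds a fixed positive constant on a set of measure $3/4$, so both do on a set of measure at least $1/2$. Hence $\tau_+=-\tau_-$ and $|\tau_+|\gtrsim\delta$.

\emph{Distance.} Condition on the covariates of one cluster, whose law does not depend on $\sigma$. The density of the treatments and outcomes, relative to the uniform law, is a product over coarse cubes. If $Q'$ contains $S$ units and $Q_j$ is the fine cube containing $X_j$, its factor is
\begin{equation}\label{eq:lik}
p_\sigma=E_\sigma\prod_{j:X_j\in Q'}\left\{1+(2A_j-1)\delta_e\xi_{Q_j}\phi_{Q_j}(X_j)+A_jY_j\delta_\mu\eta_{Q'}\phi_{Q'}(X_j)\right\}\ge2^{-S},
\end{equation}
where the expectation is over $U$. Expand the product into $3^S$ terms. Each is a multiple of a monomial $\eta_{Q'}^{t_0}\prod_Q\xi_Q^{t_Q}$. Its mean does not depend on $\sigma$ if $t_0$ is even, by the substitution $\eta_{Q'}\mapsto\sigma\eta_{Q'}$. Nor does it depend on $\sigma$ if every $t_Q<r$, by orthogonality. Any other term is at most $\delta$ in absolute value. Such a term exists only on the event $\mathcal E$ that $r$ units lie in one fine cube of $Q'$ and a further unit lies in $Q'$.

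Thus $|p_+-p_-|\le2\cdot3^S\delta1_{\mathcal E}$ and $(\sqrt{p_+}-\sqrt{p_-})^2\le18^S\delta^21_{\mathcal E}$. A union bound over the $r+1$ units and the fine cube gives
\[
E(18^S1_{\mathcal E})\le n^{r+1}\,\frac k{k'}\,k^{-r}\,\frac1{k'}\,18^{r+1}\left(1+\frac{17}{k'}\right)^n\lesssim\frac{n^{r+1}}{k^{r-1}k'^2}.
\]
Summing over coarse cubes and clusters, the squared Hellinger distance between the two laws of the data is at most a constant times
\begin{equation}\label{eq:hell}
\epsilon^{2r+2}\,mn^{r+1}\,k'^{-(2b+1)}\,k^{-(2ra+r-1)}.
\end{equation}

\emph{Choice of scales.} For $\rho_p$, let $k^\circ=(mn^{p+1})^{1/\{2(pa+b)+p\}}$. If $k^\circ<n$, then $\rho_p^2=(k^\circ)^p/(mn^{p+1})\le1/m$, and there is nothing to prove. Otherwise take $r=p$ and let $k=k'$ be $k^\circ$ rounded up to a power of $2^d$. Then (\ref{eq:hell}) is at most $\epsilon^{2r+2}$ and $\delta\asymp\rho_p$.

For $\rho_p'$, let $k^\circ=(mn^{p+2})^{1/\{2(pa+b)+p+\theta\}}$. If $(k^\circ)^\theta<n$, then
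\[
\rho_p'\le\min\left[(k^\circ)^{-(pa+b)},\ \{(k^\circ)^p/(mn^{p+1})\}^{1/2}\right]\le\rho_p,
\]
because $\rho_p$ is the largest value of this minimum over $k^\circ>0$. Otherwise take $r=p+1$, round $k^\circ$ up to obtain $k$, and round $k^\theta$ up to obtain $k'$. In this case $\theta>0$ and $b\theta=b-a$. So (\ref{eq:hell}) is again at most $\epsilon^{2r+2}$, and $\delta\asymp k^{-(pa+b)}\asymp\rho_p'$. Le Cam's bound with small $\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
(a) Use the same construction with one cube, $\phi\equiv1$, $\delta_e=\delta_\mu=1/4$ and $r=n$. The functions are constant in $x$, so the models lie in $\mathcal P_n$. The event $\mathcal E$ requires $n+1$ units, so the laws coincide. By (\ref{eq:rod}), $\tau_+=-\tau_-\ne0$.

(b) After an affine change of scale, let $X$ be uniform on $[-1,1]$. Let $U$ be a fair sign, $e=1/2+UX/4$, $Y(1)=UX$ and $Y(0)=0$. With uniform initial weights, the calibrated estimator is $m^{-1}\sum_iU_iM_i(\hat\lambda)$, where
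\[
M_i(\lambda)=\frac{\sum_jA_{ij}X_{ij}\exp(\lambda X_{ij})}{\sum_jA_{ij}\exp(\lambda X_{ij})},\qquad
\frac1m\sum_iM_i(\hat\lambda)=\frac1{mn}\sum_{i,j}X_{ij}.
\]
Each $M_i$ is nondecreasing and 1-Lipschitz. Let $M$ be its strictly increasing population version for $U=1$. By Hoeffding's inequality, $\max_i|M_i(\lambda)-U_iM(U_i\lambda)|\to0$ in probability for each $\lambda$. The limiting equation is $M(\lambda)-M(-\lambda)=0$, so monotonicity gives $\hat\lambda\to0$. The estimator converges to $M(0)=2E\{X(1/2+X/4)\}=1/6$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{thm:rate}(b)}

We prove that, uniformly over $\mathcal P_n$,
\begin{equation}\label{eq:key}
E\left[\frac{\sum_iw_i\{\hat\psi_i-\psi(U_i)\}}{\sum_iw_i}\right]^2+\frac1mE\{\hat\psi_1-\psi(U_1)\}^2\lesssim\ell_m^2\rho^2+o(m^{-1}),
\end{equation}
and the same bound holds with any other cluster in place of the first. If $n$ was reduced at the start of Section 3.1, then (\ref{eq:crude}) gives $\rho\le m^{-2}$ for the reduced value, and (\ref{eq:growth}) still holds. We may therefore assume $n\le\lceil m^{2+1/a}\rceil$, so that $\log n\asymp\log m$.

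For a cube $Q$ of volume $1/k$, let $\chi_Q$ be a vector of basis polynomials of the required degree, orthonormal for the uniform distribution on $Q$ and zero outside $Q$. Then $|\chi_Q|\lesssim1$, and $\Gamma_Q=k\int\chi_Q\chi_Q^Tf$ has eigenvalues in $[1/\Lambda,\Lambda]$. The projection has the kernel
\begin{equation}\label{eq:kernel}
k\sum_Q\chi_Q(x)^T\Gamma_Q^{-1}\chi_Q(x')
\end{equation}
with respect to $f(x')\,dx'$. This kernel is $O(k)$ and vanishes unless $x$ and $x'$ share a cube. Any kernel with these two properties defines an operator that, together with its adjoint, is bounded on $L^2$ and on $L^\infty$ of each cube.

\begin{lemma}\label{lem:exp}
The series (\ref{eq:tele}) and (\ref{eq:exp}) converge absolutely and uniformly. For all $J,L\ge0$,
\begin{equation}\label{eq:bounds}
|v_\nu|\lesssim\Pi^{-a},\qquad\Big|\sum_{l\ge0}C_{J,l}\Big|\lesssim k_J^{-b},\qquad\sum_{l>L}|C_{J,l}|\lesssim k_L^{-(a\vee b)}k_{J\vee L}^{-(a\wedge b)}.
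\end{equation}
Also $E\{(\int|\tilde\mu-\mu|f)^2\}\lesssim N^{-2}$.
\end{lemma}

\begin{proof}
The pilot is constant on each level-0 cube. Hence $1/\Lambda\le h\le\Lambda$, and $h$ has bounded $\alpha$-norm on each such cube. Taylor approximation and the local boundedness of $P_s$ give $|h-H_s|\lesssim k_s^{-a}$. Thus $H_s\ge1/(2\Lambda)$ for large $n$, $|v_0|\lesssim1$, and $|v_s|\lesssim k_s^{-a}$ for $s\ge1$. This proves the first bound.

Put $\Delta_s=G_s-\mu H_s$, so that $\Delta_s(x)=P_s[\{\mu-\mu(x)\}h](x)$. Let $\mu^x$ and $h^x$ be the Taylor polynomials at $x$ of degrees $\lceil\beta\rceil-1$ and $\lceil\alpha\rceil-1$. On the level-$s$ cube containing $x$,
\[
\{\mu-\mu(x)\}h=\{\mu^x-\mu(x)\}h^x+(\mu-\mu^x)h+\{\mu^x-\mu(x)\}(h-h^x).
\]
The first term is reproduced by $P_s$ and vanishes at $x$. The second is $O(k_s^{-b})$ and the third is $O(k_s^{-(1+\alpha)/d})$. Since $\beta\le\alpha+1$, we obtain $|\Delta_s|\lesssim k_s^{-b}$.

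It follows that $G_s/H_s\to\mu$ and that $D_sg$ and $D_sh$ decay geometrically. This justifies the series and their rearrangement. Next, $B_s=\Delta_sH_{s-1}-\Delta_{s-1}H_s=O(k_s^{-b})$, and summing over $s>J$ gives the second bound. For $l\ge1$, substitute $(I-P_s)g=\mu(I-P_s)h-\Delta_s$ and $D_lg=\mu D_lh+\Delta_l-\Delta_{l-1}$ in (\ref{eq:C}). The terms containing $\mu$ cancel, leaving
\[
C_{J,l}=-\Delta_{J\vee l}D_lh-(\Delta_l-\Delta_{l-1})(h-H_{J\vee l})=O\big(k_l^{-a}k_{J\vee l}^{-b}+k_l^{-b}k_{J\vee l}^{-a}\big).
\]
Summing over $l>L$ gives the third bound.

Finally, $1/H_s-\sum_{r\le R}(1-H_s)^r=(1-H_s)^{R+1}/H_s$ and $\sum_s|B_s|\lesssim1$. So $|\tilde\mu-\mu|\lesssim(|1-h|+n^{-a})^{R+1}$ pointwise. A pilot cube has diameter of order $n^{-1/(2d)}$ and expected weighted count of order $n^{1/2}$. By (\ref{eq:design}) and Bernstein's inequality, that count exceeds half its mean except with probability $O\{\exp(-cn^{1/2})\}$. For $x$ in the cube, the sum of $w_{ij}\{A_{ij}-e(x)\}$ over its pilot units has mean $O(n^{1/2-(\alpha\wedge1)/(2d)})$ and centered $L^r$ norm $O(n^{1/4})$, for each fixed $r$. Clipping cannot increase the error. Hence $1-h(x)$ has $L^r$ norm $O(n^{-c_0})$, uniformly in $x$ and $U_i$. The last claim follows from $a\ge c_0$ and $n^{-c_0(R+1)}\le N^{-1}$.
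\end{proof}

\begin{lemma}\label{lem:sum}
The total $\Sigma=\sum_\nu\err_\nu\{L(\nu)\}$ satisfies $\Sigma\lesssim\ell_m\rho+o(m^{-1/2})$.
\end{lemma}

\begin{proof}
\emph{A summation inequality.} Fix an integer $r\ge1$ and numbers $t\ge0$ and $\omega>ta$. For an $r$-tuple from the grid $\{k_0,k_1,\dots\}$, let $\Pi$ be its product and $K$ its maximum. We claim that for $M\ge1$, summing over all tuples,
\begin{equation}\label{eq:geo}
\sum\min\left\{\Pi^{-a}K^{-\omega},\ (\Pi K^t/M)^{1/2}\right\}\lesssim M^{-(ra+\omega)/D},\qquad D=2(ra+\omega)+r+t.
\end{equation}
Put $\bar k=\Pi^{1/r}$ and $\zeta=K/\bar k\ge1$. Call a class of mutually proportional tuples a ray. Along a ray, $\zeta$ is constant and $\bar k$ runs through a geometric progression. The two expressions in the minimum are $\bar k^{-(ra+\omega)}\zeta^{-\omega}$ and $\bar k^{(r+t)/2}\zeta^{t/2}M^{-1/2}$. As functions of real $\bar k>0$ they cross once, with common value
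\begin{equation}\label{eq:cross}
M^{-(ra+\omega)/D}\,\zeta^{-r(\omega-ta)/D}.
\end{equation}
The sum along the ray is at most a constant times (\ref{eq:cross}). Since $\zeta^r$ is the product of the ratios of $K$ to the entries, there are $O\{(1+j)^{r-1}\}$ rays with $\zeta\le2^j$. Every negative power of $\zeta$ is therefore summable over rays, which proves (\ref{eq:geo}).

\emph{Removing the cap $k_*$.} For given $\nu$, let $M=mn^{p+2}$ and $x_0=\Pi^{-a}K^{-b}$. For real $\lambda>0$, let
\[
x(\lambda)=\Pi^{-a}\lambda^{-(a\vee b)}(K\vee\lambda)^{-(a\wedge b)},\qquad y(\lambda)=(\Pi\lambda/M)^{1/2}.
\]
Put $\varepsilon_\nu=x_0\wedge\inf_{\lambda\ge n}\{x(\lambda)+y(\lambda)\}$. If $K\le k_*$, rounding $\lambda$ up to the grid and then capping it at $k_*$ shows that $\err_\nu\{L(\nu)\}\lesssim\varepsilon_\nu+\Pi^{-a}k_*^{-(a+b)}$. Also $\sum_\nu\Pi^{-a}\lesssim1$ and $\sum_{\nu:K>k_*}x_0\lesssim k_*^{-(a+b)}$. Therefore
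\[
\Sigma\lesssim\sum_\nu\varepsilon_\nu+k_*^{-(a+b)}.
\]
Let $\varepsilon=m^{-1/2}\vee\rho_1$. Multiplying $m\ge\varepsilon^{-2}$ by $mn^2\ge\varepsilon^{-2-1/(a+b)}$ gives $\varepsilon\ge N^{-2(a+b)/\{4(a+b)+1\}}$. The choice of $\vartheta$ thus gives $k_*^{-(a+b)}=o(\varepsilon)$.

\emph{Summing $\varepsilon_\nu$.} There are boundedly many $\nu$ with $p=0$. For them, $\lambda=n\vee(mn^2)^{1/\{2(a+b)+1\}}$ gives $\varepsilon_\nu\lesssim\rho_1+N^{-1/2}$. Now fix $1\le p\le2R$. Each $p$-tuple of nonzero levels arises from boundedly many $\nu$, so we may sum over tuples. Let $\lambda^\circ$ be the unique solution of $x(\lambda)=y(\lambda)$. There are four cases.

(i) Suppose $\lambda^\circ\le n$. Then $\varepsilon_\nu\le x_0\wedge2y(n)$. By (\ref{eq:geo}) with $(r,\omega,t)=(p,b,0)$ and $mn^{p+1}$ in place of $M$, these tuples contribute $O(\rho_p)$.

(ii) Suppose $\lambda^\circ>n$, and either $a\ge b$ or $\lambda^\circ\ge K$. Round $\lambda^\circ$ up to a grid value $\lambda$. Then $\varepsilon_\nu\lesssim x(\lambda)\wedge y(\lambda)$ and $x(\lambda)=(\Pi\lambda)^{-a}(K\vee\lambda)^{-b}$. Append $\lambda$ to the tuple and apply (\ref{eq:geo}) with $(r,\omega,t)=(p+1,b,0)$. The contribution is $O(\rho_{p+1})$.

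In the remaining two cases $b>a$ and $n<\lambda^\circ<K$. For $t\in\{\theta,1\}$, $x(K^t)$ and $y(K^t)$ are the two expressions in (\ref{eq:geo}) with $r=p$ and $\omega=a+bt$. Note that $a+b\theta=b$, so $x(K^\theta)=x_0$.

(iii) Suppose $\lambda^\circ\le K^\theta$. Then $\varepsilon_\nu\le x_0=x(K^\theta)\wedge y(K^\theta)$. By (\ref{eq:geo}), the contribution is $O(\rho_p')$.

(iv) Suppose $K^\theta<\lambda^\circ$. The product $x(\lambda)y(\lambda)^{2b}$ is constant for $\lambda\le K$. Hence $\varepsilon_\nu\le2x(\lambda^\circ)=2W$, where
\[
W=(\Pi^{b-a}K^{-a}M^{-b})^{1/(2b+1)}.
\]
On a ray, $W$ is a constant times $\bar k^{\{p(b-a)-a\}/(2b+1)}$. The inequalities $x(K)<y(K)$ and $x(K^\theta)>y(K^\theta)$ confine $\bar k$ to the interval between the crossing points for $t=1$ and $t=\theta$. At these endpoints $W$ equals (\ref{eq:cross}), which is $\rho_{p+1}$ or $\rho_p'$, respectively, times a negative power of $\zeta$. If $p(b-a)\ne a$, the sum over the interval is geometric, and is bounded by a constant times the larger endpoint value. If $p(b-a)=a$, that is, $\beta/\alpha=1+1/p$, then $W$ is constant on the ray. There are then $O(\log m)$ terms, because $y(K^\theta)<x_0\le1$ forces $\Pi\le M$. Summing over rays gives $O\{\ell_m(\rho_{p+1}+\rho_p')\}$.
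\end{proof}

The next lemma constructs the estimates in Step 1. Assumption \ref{as:ind} allows all clusters to be pooled for this purpose. If $f$ is known, its conclusions hold trivially with $\hat f=f_*=f$.

\begin{lemma}\label{lem:aux}
Let $\vartheta<1$, and let $f_*$ be the Lebesgue $L^2$ projection of $f$ onto piecewise polynomials of degree at most $2q_*$ at level $s_*$. From disjoint parts of the auxiliary sample one can construct $\hat f$ and $2R+2$ sets of estimates of the kernels of $P_0,\dots,P_{s_*},P_*$ with the following properties.
\begin{enumerate}
\item[(a)] $|\hat f|\lesssim1$. An estimated kernel at level $s$ is $O(k_s)$ and vanishes unless its arguments share a level-$s$ cube.
\item[(b)] Given the types, the mean of $\hat f$ is $f_*+O(N^{-1})$ uniformly. The mean of each estimated operator differs from the true operator by $O(N^{-1})$ in $L^\infty$ operator norm.
\item[(c)] Changing one auxiliary record changes $\hat f$, and each estimated kernel, by $O(N^{-1})$ in Lebesgue $L^1$ norm.
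\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $S$ with $(1-\vartheta)(S+1)\ge2$. Divide the auxiliary records into batches of size $\asymp N$, one for $\hat f$ and $S+1$ for each set of kernels. Condition on the types. The records are independent, and each satisfies $E\{w\varphi(X)\}=\int\varphi f$.

For a cube $Q$ of volume $1/k\ge1/k_*$, average $kw\chi_Q(X)\chi_Q(X)^T$ over each of the $S+1$ batches. Project these averages, in Frobenius norm, onto the convex set of symmetric matrices with eigenvalues in $[1/(2\Lambda),2\Lambda]$. Call the results $\hat\Gamma_0,\dots,\hat\Gamma_S$. In (\ref{eq:kernel}), replace $\Gamma_Q^{-1}$ by
\[
\hat\Omega_Q=\sum_{r=0}^S\Big\{\prod_{t=1}^r(I-\hat\Gamma_0^{-1}\hat\Gamma_t)\Big\}\hat\Gamma_0^{-1}.
\]
This is a bounded Lipschitz function of the batch averages. Changing one record affects at most two cubes at each level, and changes their averages by $O(k/N)$. The kernel then changes by $O(k^2/N)$ on a set of measure at most $2/k^2$. This gives (a) and (c) for the kernels.

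The summands have size and variance $O(k)$. By Bernstein's inequality, the projection is active with probability $O\{\exp(-cN^{1-\vartheta})\}$, and $E\|\hat\Gamma_0-\Gamma_Q\|^{S+1}\lesssim(k/N)^{(S+1)/2}\lesssim N^{-1}$. Thus $E\hat\Gamma_t=\Gamma_Q+O(N^{-1})$. By independence of the batches,
\[
E(\hat\Omega_Q\mid\hat\Gamma_0)=\{I-(I-\hat\Gamma_0^{-1}\Gamma_Q)^{S+1}\}\Gamma_Q^{-1}+O(N^{-1}).
\]
Taking expectations gives (b) for the operators.

For $\hat f$, use the basis of degree $2q_*$ at level $s_*$ and average $k_*w\sum_Q\chi_Q(x)^T\chi_Q(X)$ over its batch. The mean is $f_*(x)$, which is bounded by a known constant $C_0$. Clip the average to $[-2C_0,2C_0]$. Properties (a) and (c) are immediate, and (b) follows from the same exponential bound.
\end{proof}

\begin{proof}[Proof of (\ref{eq:key}) and Theorem \ref{thm:rate}(b)]
Let $\mathcal G$ be generated by the types and the pilot folds. Let $\mathcal H$ be generated by $\mathcal G$ and the auxiliary folds. Decompose
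\begin{equation}\label{eq:dec}
\hat\psi_i-\psi(U_i)=\{\hat\psi_i-E(\hat\psi_i\mid\mathcal H)\}+\{E(\hat\psi_i\mid\mathcal H)-E(\hat\psi_i\mid\mathcal G)\}+\{E(\hat\psi_i\mid\mathcal G)-\psi(U_i)\}.
\end{equation}
The number of products in Step 3 is $O(\Theta)$, where $\Theta=(\log m)^{2R+1}$.

\emph{First term.} Condition on $\mathcal H$. The factors (\ref{eq:factor}) in a product are independent. By (\ref{eq:design}) and Assumption \ref{as:ign}, their means are $\bar F_t(x)=\int\hat T^{(t)}(x,x')\varphi(x')f(x')\,dx'$. Lemma \ref{lem:aux}(a), the bound on the design weights, and $E_u(Z^2\mid X)\lesssim1$ give
\[
|\bar F_t|\lesssim1,\qquad\mathrm{var}\Big(\int\phi\hat F_t\Big)\lesssim\frac1n\int\phi^2\quad\text{for every fixed }\phi\in L^2.
\]
If the operator in $\hat F_t$ is $D_s$, then also $E\{\hat F_t(x)^2\}\lesssim1+k_s/n\lesssim k_s/n$. For a product of $r$ factors, write
\[
\int\hat f\Big(\prod_t\hat F_t-\prod_t\bar F_t\Big)=\sum_{t=1}^r\int\hat f\,\bar F_1\cdots\bar F_{t-1}(\hat F_t-\bar F_t)\hat F_{t+1}\cdots\hat F_r.
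\]
In the $t$th summand, condition on the later factors and apply the variance bound. Its second moment is at most a constant times $n^{-1}$ times the product of $k_s/n$ over the levels of factors $2,\dots,r$. The resolution of the first factor does not enter. For a product indexed by $(\nu,l)$, the variance is thus $O(\Pi k_l/n^{p+2})$. For a product $G_0v_0^r$ it is $O(1/n)$.

Sum the standard deviations over $l\le L(\nu)$, which is a geometric sum, and then over $\nu$. By (\ref{eq:err}),
\[
\mathrm{var}(\hat\psi_i\mid\mathcal H)\lesssim m(\Sigma+N^{-1/2})^2.
\]
The $\hat\psi_i$ are independent given $\mathcal H$, and the normalized weights $w_i/\sum_{i'}w_{i'}$ are $\mathcal G$-measurable and at most $\Lambda^2/m$. So the weighted average of the first terms in (\ref{eq:dec}) has second moment $O(\Sigma^2+N^{-1})$.

\emph{Second term.} The conditional mean $E(\hat\psi_i\mid\mathcal H)$ is a signed sum of $O(\Theta)$ integrals $\int\hat f\prod_t\bar F_t$ with bounded factors. By Lemma \ref{lem:aux}(c), changing one auxiliary record changes it by $O(\Theta/N)$. The Efron--Stein inequality, given $\mathcal G$, bounds the second moment of the second term by $O(\Theta^2/N)=o(m^{-1})$.

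\emph{Third term.} The different factors use independent auxiliary batches. By Lemma \ref{lem:aux}(b), the mean of $\int\hat f\prod_t\bar F_t$ given $\mathcal G$ is $\int f_*\prod_tT_t\varphi_t+O(N^{-1})$. The product is a piecewise polynomial of degree at most $2q_*$ at level $s_*$, so $f_*$ may be replaced by $f$. The product of all factors other than the first lies in the range of $P_*$, so $P_*$ may then be replaced by $I$.

Consequently, up to $O(\Theta/N)$, $E(\hat\psi_i\mid\mathcal G)$ is the integral against $f$ of (\ref{eq:exp}) restricted to $l\le L(\nu)$. Since $k_{J(\nu)}\asymp K$, (\ref{eq:bounds}) bounds the omitted terms by $O(\Sigma)$. Hence the third term is at most a constant times $\Sigma+\Theta/N+\int|\tilde\mu-\mu|f$. By Lemma \ref{lem:exp}, its second moment is $O(\Sigma^2+\Theta^2/N^2)$.

The bounds for the second and third terms pass to weighted averages by Minkowski's inequality. Lemma \ref{lem:sum} now gives (\ref{eq:key}). Applying it to both treatment levels yields
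\begin{equation}\label{eq:final}
E(\hat\tau-\bar\tau)^2+\frac1m\max_iE\{\hat\tau_i-\tau(U_i)\}^2\lesssim\ell_m^2\rho^2+o(m^{-1}).
\end{equation}
The variables $w_i\{\tau(U_i)-\tau\}$ are iid, bounded and centered, so $E(\bar\tau-\tau)^2\lesssim1/m$. The theorem follows.
\end{proof}

\section*{Appendix C. Proofs of Theorems \ref{thm:clt} and \ref{thm:multi}}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $\kappa_p=2(p+1)(pa+b)/p$ and $\kappa_p'=2(p+2)(pa+b)/(p+\theta)$, so that $\kappa=\min_p(\kappa_p\wedge\kappa_p')$. From (\ref{eq:rates}),
\[
m\rho_p^2=(m/n^{\kappa_p})^{\frac p{2(pa+b)+p}},\qquad
m\rho_p'^2=(m/n^{\kappa_p'})^{\frac{p+\theta}{2(pa+b)+p+\theta}}.
\]
The outer exponents are at least $1/\{2(a+b)+1\}$. If $m/n^\kappa\to\infty$, then $m\rho^2\to\infty$, and the two-point bounds of Appendix A prove (b).

For (a), take $C=4(a+b)+2$. Then $m\ell_m^2\rho^2\to0$. By (\ref{eq:final}), both $mE(\hat\tau-\bar\tau)^2$ and $m^{-1}\sum_iE\{\hat\tau_i-\tau(U_i)\}^2$ tend to zero uniformly. The Lindeberg theorem for bounded summands and Slutsky's lemma give $(m/V)^{1/2}(\bar\tau-\tau)\to\mathcal N(0,1)$. By the triangle inequality for the empirical $L^2$ norm, replacing $\hat\tau_i-\hat\tau$ by $\tau(U_i)-\tau$ changes $\hat V^{1/2}$ by $o_p(1)$. The law of large numbers then gives $\hat V-V\to0$ in probability, which proves (a).

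Finally, let $\beta\le2\alpha$. Then $\theta\le1/2\le p/(p+1)$, which gives $\kappa_p'\ge\kappa_p$. Also $\kappa_p-\kappa_1=2(p-1)(pa-b)/p\ge0$. So $\kappa=\kappa_1=4(a+b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
The proof of (\ref{eq:key}) concerns one treatment indicator and uses only the lower bound and smoothness of its propensity score. It applies to each level. For the lower bound, give levels $z$ and $z'$ the probabilities $(1\pm\delta_e\xi_Q\phi_Q)/\bar z$, and every other level the probability $1/\bar z$. Let $Y(z)$ have the mean $\mu_1$ of Appendix A, and let all other potential outcomes be fair signs. Then (\ref{eq:lik}) holds with $2A_j-1$ replaced by $1(A_j=z)-1(A_j=z')$ and $A_jY_j$ replaced by $1(A_j=z)Y_j$. The remaining arguments are unchanged.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
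\item Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. \emph{Review of Economic Studies} 91, 2545--2571.
\item Ben-Michael, E., Feller, A. and Keele, L. (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 11--29.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.
\item He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647.
\item Imbens, G. W. (2000). The role of the propensity score in estimating dose-response functions. \emph{Biometrika} 87, 706--710.
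\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics} 24, 485--507.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
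\item Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Annals of Statistics} 45, 1951--1987.
\item Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.
\item Weinstein, E. N. and Blei, D. M. (2026). Hierarchical causal models. \emph{Journal of Machine Learning Research} 27(37), 1--73.
\item Yang, S. (2016). Propensity score weighting for causal inference with multi-stage clustered data. arXiv:1607.07521.
\item Yang, S. (2018). Propensity score weighting for causal inference with clustered data. \emph{Journal of Causal Inference} 6(2). arXiv:1703.06086.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
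\end{list}

\end{document}
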